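\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathsf{S}}

\begin{document}

\title{An example of a quantum statistical model which no trace preserving
positive map can bring close to a less informative one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

The theory of comparison of statistical models asks when one source of data can
replace another, whatever the data are used for (see \cite{Torgersen}). Let
$\Theta=\{1,\dots,N\}$ be the parameter space. A family of probability
distributions $\{p_\theta\}_{\theta\in\Theta}$ is called more informative than
$\{q_\theta\}_{\theta\in\Theta}$ if, for every finite decision space
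$\mathcal{D}$ and every loss $l_\theta(d)$, each randomized decision rule for the
second family is matched by a rule for the first whose risk is no larger at any
$\theta$. By Blackwell's theorem \cite{Blackwell}, this happens precisely when a
single transition probability carries $p_\theta$ to $q_\theta$ for all $\theta$.

For families of density operators, the notion splits in two
\cite{Buscemi,Jencova:11,Matsumoto:10}. (All Hilbert spaces in this paper are
finite dimensional.) If decisions remain classical, we obtain the relation
\[
\{\rho_\theta\}_{\theta\in\Theta}\geq^c\{\sigma_\theta\}_{\theta\in\Theta}.
\]
It means that for all $\mathcal{D}$, all losses and every measurement
$\{M_d\}_{d\in\mathcal{D}}$, some measurement $\{M'_d\}_{d\in\mathcal{D}}$
satisfies
\[
\sum_d l_\theta(d)\tr M'_d\rho_\theta\leq\sum_d l_\theta(d)\tr M_d\sigma_\theta,
\quad\forall\theta\in\Theta.
\]
If a decision may be a quantum state, we obtain the stronger relation $\geq^q$.
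It is equivalent to the existence of a completely positive trace preserving map
$\Gamma$ with
\begin{equation}
\Gamma(\rho_\theta)=\sigma_\theta,\quad\forall\theta\in\Theta
\label{transform}
\end{equation}
(see \cite{Jencova:15,Matsumoto:10}).

The two relations agree for pairs of qubit states \cite{AU}, and more generally
for qubit families when the $\rho_\theta$ are real in a common basis \cite{DBS}.
Matsumoto \cite{Matsumoto:14} showed that in general $\geq^c$ does not even give a
trace preserving positive map with (\ref{transform}). His example has $N=2$ and
commuting $\rho_\theta$. Later, exact conversion of a classical pair into a
quantum pair was characterized by maximal $f$-divergences \cite{Matsumoto:cq},
these were compared with the divergences defined by hypothesis testing
\cite{HMT}, and exact interconversion by positive maps was described by Jordan
algebras \cite{vLW}.

These results do not tell how badly (\ref{transform}) can fail when $N$ is large.
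One might still hope that $\geq^c$ gives a positive map whose error is at most a
universal constant smaller than one. To state the question, define
\[
\Delta_N:=\sup_{\{\rho_\theta\}\geq^c\{\sigma_\theta\}}\ \min_\Gamma\
\max_{\theta\in\Theta}\ \frac12\Vert\Gamma(\rho_\theta)-\sigma_\theta\Vert_1 .
\]
Here the supremum runs over families of $N$ states in arbitrary finite dimensions,
$\Gamma$ runs over trace preserving positive maps, and $\Vert\cdot\Vert_1$ is the
trace norm. Matsumoto's result is that $\Delta_2>0$. We show that $\Delta_N$
tends to $1$, the largest possible value, and we find the rate up to a
logarithmic factor.

\begin{theorem}
\label{main}There is an absolute constant $C$ such that the following hold for
every $N\geq2$.

(a) If $\{\rho_\theta\}_{\theta\in\Theta}\geq^c\{\sigma_\theta\}_{\theta\in\Theta}$,
then some map $\Gamma$, consisting of a measurement followed by a state
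preparation, satisfies
\[
\Gamma(\rho_\theta)\geq\frac{1}{\sqrt N}\,\sigma_\theta,\quad\forall\theta\in\Theta.
\]

(b) There are mutually commuting states $\rho_\theta$, states $\sigma_\theta$ and
projections $G_\theta$, on spaces whose dimensions depend on $N$, such that
$\{\rho_\theta\}_{\theta\in\Theta}\geq^c\{\sigma_\theta\}_{\theta\in\Theta}$ and
$\tr G_\theta\sigma_\theta\geq1-1/N$ for all $\theta$, while every trace
preserving positive map $\Gamma$ satisfies
\begin{equation}
\frac1N\sum_{\theta\in\Theta}\tr G_\theta\Gamma(\rho_\theta)
\leq\frac{C(\log N)^6}{\sqrt N}.\label{far}
\end{equation}
Consequently,
\begin{equation}
\frac1{\sqrt N}\leq1-\Delta_N\leq\frac1N+\frac{C(\log N)^6}{\sqrt N}.
\label{rate}
\end{equation}
\end{theorem}

The first inequality in (\ref{rate}) holds since, by (a), $\Gamma(\rho_\theta)$
is a mixture in which $\sigma_\theta$ has weight $N^{-1/2}$. The second follows
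from (b) and
$\frac12\Vert\sigma_\theta-\Gamma(\rho_\theta)\Vert_1\geq
\tr G_\theta(\sigma_\theta-\Gamma(\rho_\theta))$.
Thus $1-\Delta_N=N^{-1/2+o(1)}$; we do not know whether a logarithmic factor is
necessary. Note that the relation $\geq^c$ in (b) is exact. The classical model
reproduces the statistics of every measurement on $\sigma_\theta$ without error.
Yet, for large $N$, its image under any trace preserving positive map is almost
orthogonal to $\sigma_\theta$ for most $\theta$.

Part (a) rests on the separation argument usual in proofs of randomization
criteria, and we give it first.

\medskip
\begin{proof}[Proof of (a)]
Measure-and-prepare maps form a compact convex set. If the assertion fails, we
can strictly separate the tuples
$(\Gamma(\rho_\theta)-N^{-1/2}\sigma_\theta)_\theta$ from the cone of tuples of
positive operators. This gives $G_\theta\geq0$, not all zero, such that
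\[
v(\Gamma):=\sum_\theta\tr G_\theta\Gamma(\rho_\theta)<\frac g{\sqrt N}
\]
for all such $\Gamma$, where $g_\theta:=\tr G_\theta\sigma_\theta$ and
$g:=\sum_\theta g_\theta$. Let $a>0$ be the largest eigenvalue of
$\sum_\theta G_\theta$. The map $\Gamma_1$ which always prepares a corresponding
eigenvector has $v(\Gamma_1)=a$.

There is a measurement $\{M_d\}_{d\in\Theta}$ with $M_d\geq G_d/a$. Using
$\geq^c$ with the loss which is $0$ for $d=\theta$ and $1$ otherwise, we get
$\{M'_d\}$ with $\tr M'_\theta\rho_\theta\geq g_\theta/a$ for all $\theta$. Let
$\Gamma_2$ perform $\{M'_d\}$ and prepare $\sigma_d$ on outcome $d$. Then
$v(\Gamma_2)\geq\sum_\theta g_\theta^2/a\geq g^2/(Na)$. Hence
$v(\Gamma_1)v(\Gamma_2)\geq g^2/N$, a contradiction.
\end{proof}

For (b) we need two lemmas. The first is a crude form of the uncertainty
relations for random unitaries of \cite{FHS,Adamczak}. We claim no novelty for it,
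and include the standard argument.

\begin{lemma}
\label{proj}There is an absolute constant $C_1$ with the following property. For
all integers $N\geq2$ and $b\geq1$, there are projections $P_1,\dots,P_N$ of rank
$N$ on $\mathbb{C}^{bN}$ such that every density operator $\omega$ satisfies
\begin{equation}
\sum_{\theta\in\Theta}\left(\sqrt{\tr\omega P_\theta}-b^{-1/2}\right)^2
\leq C_1\log N.\label{ball}
\end{equation}
\end{lemma}

\begin{proof}
Choose the projections independently from the unitarily invariant distribution,
and fix a unit vector $\psi$. Then $\Vert P_\theta\psi\Vert$ is distributed as
the length of the first $2N$ coordinates of a uniform unit vector in
$\mathbb{R}^{2bN}$. Concentration on the sphere \cite[Lemma 5.3.2]{Vershynin}
gives, for $Z_\theta(\psi):=\Vert P_\theta\psi\Vert-b^{-1/2}$,
\[
\Pr\{|Z_\theta(\psi)|>u\}\leq2e^{-cbNu^2},\quad u>0,
\]
with an absolute $c>0$. Hence $\E\exp(c'bNZ_\theta(\psi)^2)\leq2$ for an absolute
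$c'>0$, and $f(\psi):=(\sum_\theta Z_\theta(\psi)^2)^{1/2}$ satisfies
$\Pr\{f(\psi)^2>u\}\leq2^Ne^{-c'bNu}$.

The unit sphere has an $N^{-1/2}$-net with at most $(3\sqrt N)^{2bN}$ points. If
$u$ is a large absolute multiple of $\log N$, then with positive probability
$f^2\leq u$ on the net. As $f$ is $\sqrt N$-Lipschitz, $f\leq\sqrt u+1$ on the
whole sphere. This proves (\ref{ball}) for pure states, which suffices since its
left side is convex in $\omega$.
\end{proof}

From now on we put
\[
n:=\lceil6\log_2N\rceil,\qquad L:=C_0n,
\]
where $C_0$ is a sufficiently large absolute constant. The constants implied by
$O(\cdot)$ are absolute and independent of $C_0$. So a quantity which is $O(n/L)$
can be made smaller than any given positive constant.

The second lemma is purely classical. For a finite set $I$ not containing $0$,
and $s>0$, let $\mu_0$ be the law of a vector $\xi=(\xi_\theta)_{\theta\in I}$ of
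independent Poisson variables of mean $s$. For $\theta\in I$, let $\mu_\theta$ be
the law obtained by adding the unit vector $\mathbf{e}_\theta$ to $\xi$, so that
\begin{equation}
\mu_\theta(\xi)=\frac{\xi_\theta}{s}\,\mu_0(\xi).\label{density}
\end{equation}
One may think of $\xi$ as a list of candidates, in which the true $\theta$ is
hidden among random false ones. We write $\E_\theta$ for the expectation under
$\mu_\theta$, and
\[
H(q,q'):=\Bigl(\sum_x\bigl(\sqrt{q(x)}-\sqrt{q'(x)}\bigr)^2\Bigr)^{1/2}.
\]

\begin{lemma}
\label{sim}Let $N\geq8$, $1/N\leq s\leq1$ and $0<sK\leq L^{-8}$. Let $q_0$ and
$q_\theta$ $(\theta\in I)$ be probability distributions on a finite set such that

(i) $\sum_{\theta\in I}\bigl(\sqrt{q_\theta(x)}-\sqrt{q_0(x)}\bigr)^2\leq Kq_0(x)$
for all $x$;

(ii) $q_\theta(x)\geq q_0(x)/N$ for all $x$ and all $\theta\in I$;

(iii) $H(q_\theta,q_0)\leq2L^{-2}$ for all $\theta\in I$.

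\noindent Then there is a transition probability $R(x|\xi)$ with
\[
\E_\theta R(x|\xi)\leq(1+1/N)\,q_\theta(x),\quad\forall x,\
\forall\theta\in I\cup\{0\}.
\]
\end{lemma}

\begin{proof}
By (i) we may discard the points with $q_0(x)=0$. Put
$\lambda_{\theta x}:=q_\theta(x)/q_0(x)$, so that $\lambda_{0x}=1$. In this proof,
$\Vert\cdot\Vert_r$ is the norm of $L^r(\mu_0)$, and for functions $f_x(\xi)$ we
write $\overline f:=\sum_xq_0(x)f_x$. We shall construct real functions $F_x$
such that
\begin{equation}
\overline F=1,\qquad
\E_\theta F_x=\lambda_{\theta x}\ \ (\theta\in I\cup\{0\}),\qquad
\Vert(F_x)_-\Vert_2\leq2N^{-3}.\label{goal}
\end{equation}
This is enough. Indeed, let $R(x|\xi)$ be proportional to $q_0(x)F_x(\xi)_+$. The
normalizing sum is at least $\overline F=1$. Since
$\Vert\xi_\theta/s\Vert_2\leq\sqrt{2N}$, (\ref{density}) and (ii) give
\[
\E_\theta R(x|\xi)\leq q_0(x)\bigl(\lambda_{\theta x}+2\sqrt{2N}\,N^{-3}\bigr)
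\leq(1+1/N)\,q_\theta(x).
\]

We begin with three estimates. First, for real $a_\theta$ and $a>0$,
\begin{equation}
\max_\theta|a_\theta|\leq a,\quad s\sum_\theta a_\theta^2\leq a^2
\quad\Longrightarrow\quad
\Bigl\Vert\sum_\theta a_\theta(\xi_\theta-s)\Bigr\Vert_n\leq na.\label{moment}
\end{equation}
To see this, call the sum $Y$. As $e^u-1-u\leq u^2$ for $|u|\leq1$, we have
$\E_0e^{\pm Y/a}\leq e$, and so $\E_0|Y/a|^n\leq2e\,n!\leq n^n$. Second,
\begin{equation}
(\E_\theta f^2)^{1/2}\leq2\Vert f\Vert_n.\label{holder}
\end{equation}
This is H\"older's inequality: for $r=n/(n-2)$ we have
$\E_0\xi_\theta^r\leq\E_0\xi_\theta^2\leq2s$, whence
$\Vert\xi_\theta/s\Vert_r\leq2s^{-2/n}\leq4$. Third, the orthogonal projection of
$L^2(\mu_0)$ onto the affine functions of $\xi$ is
\[
\Pi f=\E_0f+\sum_{\theta\in I}(\E_\theta f-\E_0f)(\xi_\theta-s).
\]
By (\ref{moment}), (\ref{holder}) and Bessel's inequality,
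$\Vert\Pi f\Vert_n\leq4n\Vert f\Vert_n$. The kernel of $\Pi$ in $L^n(\mu_0)$ is
the Banach space
\[
\mathcal{N}:=\{w\in L^n(\mu_0):\E_\theta w=0,\ \forall\theta\in I\cup\{0\}\}.
\]

\emph{First we construct functions with the right expectations.} Let
\[
T_x:=\{\theta\in I:|\sqrt{\lambda_{\theta x}}-1|>1/L\},
\]
and put
\[
D_x:=\sum_{\theta\in T_x}(1+\lambda_{\theta x})\xi_\theta,\qquad
Y_x:=\sum_{\theta\in I\setminus T_x}(\lambda_{\theta x}-1)(\xi_\theta-s).
\]
For $\theta\in T_x$ we have
$1+\lambda_{\theta x}\leq5L^2(\sqrt{\lambda_{\theta x}}-1)^2$. Thus (i) and (iii)
give
\begin{equation}
s\sum_{\theta\in T_x}(1+\lambda_{\theta x})\leq5L^{-6},\qquad
\sum_{x:\,\theta\in T_x}q_0(x)(1+\lambda_{\theta x})\leq20L^{-2}.\label{large}
\end{equation}
So $\overline D=\sum_\theta\beta_\theta\xi_\theta$, where
$0\leq\beta_\theta\leq20L^{-2}$ and $s\sum_\theta\beta_\theta\leq5L^{-6}$. For
$\theta\notin T_x$ we have
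$|\lambda_{\theta x}-1|\leq3|\sqrt{\lambda_{\theta x}}-1|\leq3/L$. Therefore, by
(i) and (\ref{moment}),
\begin{equation}
\Vert\overline D\Vert_n=O(n/L^2),\qquad\Vert Y_x\Vert_n\leq3n/L.\label{DY}
\end{equation}

Let $\chi_x$ be the indicator that $\xi$ vanishes on $T_x$. For $\theta\in T_x$,
let $\chi_{x,\theta}$ be the indicator that $\xi$ agrees with $\mathbf{e}_\theta$
on $T_x$. Then $1-\chi_x\leq D_x$, and
$\pi_x:=\E_0\chi_x=e^{-s|T_x|}\geq1-5L^{-6}$. Define
\[
W_x:=\frac{\chi_x}{\pi_x}\Bigl(1-s\sum_{\theta\in T_x}\lambda_{\theta x}+Y_x\Bigr)
+\sum_{\theta\in T_x}\frac{\chi_{x,\theta}}{\pi_x}\,\lambda_{\theta x}.
\]
We claim that $\E_\theta W_x=\lambda_{\theta x}$ for all $\theta\in I\cup\{0\}$.
If $\theta\in T_x$, only the term with $\chi_{x,\theta}$ survives under
$\mu_\theta$, and $\E_\theta\chi_{x,\theta}=\pi_x$. Otherwise
$\E_\theta\chi_x=\pi_x$ and $\E_\theta\chi_{x,\eta}=s\pi_x$ for $\eta\in T_x$,
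while $Y_x$ is independent of $\chi_x$ and has mean $\lambda_{\theta x}-1$. This
proves the claim.

Considering the cases $\chi_x=1$ and $\chi_x=0$ separately, we find
\[
|W_x-1|\leq10L^{-6}+2|Y_x|+2D_x.
\]
By the claim and (\ref{DY}), it follows that
\begin{equation}
1-\overline W\in\mathcal{N},\qquad\Vert1-\overline W\Vert_n=O(n/L).\label{defect}
\end{equation}

\emph{Next we correct the normalization.} Since $W_x$ may vanish where
$\chi_x=0$, the main correction will be supported on $\{\chi_x=1\}$. For
$w\in\mathcal{N}$, put $a_0:=\E_0(\chi_xw)$ and
$a_\theta:=\E_\theta(\chi_xw)-a_0$ for $\theta\in I\setminus T_x$, and define
\[
\Pi_xw:=\frac{\chi_x}{\pi_x}\Bigl(a_0+\sum_{\theta\in I\setminus T_x}
a_\theta(\xi_\theta-s)\Bigr),\qquad Q_xw:=\chi_xw-\Pi_xw.
\]
Then $Q_xw\in\mathcal{N}$. Indeed, it vanishes $\mu_\theta$-almost surely for
$\theta\in T_x$, and its other expectations vanish by the choice of the
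coefficients.

These coefficients are small. Let $\kappa:=\sqrt{1-\pi_x}\,\Vert w\Vert_n$. As
$\E_\theta(\chi_xw)=-\E_\theta((1-\chi_x)w)$, the Cauchy--Schwarz inequality and
(\ref{holder}) give $|a_0|\leq\kappa$ and $|a_\theta|\leq3\kappa$. Moreover,
$-a_\theta$ is the coefficient of $\xi_\theta-s$ in $\Pi h$, where $h$ is the
conditional $\mu_0$-expectation of $(1-\chi_x)w$ given the coordinates outside
$T_x$. Conditional Cauchy--Schwarz gives $\Vert h\Vert_2\leq\kappa$, so
$s\sum_{\theta\in I\setminus T_x}a_\theta^2\leq\kappa^2$. Hence, by
(\ref{moment}),
\[
\Vert\Pi_xw\Vert_n=O(n/L^3)\,\Vert w\Vert_n.
\]

For $w\in\mathcal{N}$, the function
\[
w-\sum_xq_0(x)Q_xw=(1-\overline\chi)w+\sum_xq_0(x)\Pi_xw
\]
lies in $\mathcal{N}$, so it is unchanged by $1-\Pi$. It therefore equals
$\mathcal{A}w+\mathcal{B}w$, where
\begin{align*}
\mathcal{A}w&:=(1-\Pi)\Bigl[1_{\{\overline D\leq1/L\}}(1-\overline\chi)w
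+\sum_xq_0(x)\Pi_xw\Bigr],\\
\mathcal{B}w&:=(1-\Pi)\Bigl[1_{\{\overline D>1/L\}}(1-\overline\chi)w\Bigr].
\end{align*}
Both operators map $\mathcal{N}$ into itself. Since
$0\leq1-\overline\chi\leq\overline D$, the norm of $\mathcal{A}$ is at most
$5n\,(1/L+O(n/L^3))\leq1/2$. By (\ref{defect}), we can thus fix $w\in\mathcal{N}$
with
\[
w-\mathcal{A}w=1-\overline W,\qquad\Vert w\Vert_n=O(n/L).
\]
The functions
\[
F_x:=W_x+Q_xw+\mathcal{B}w
\]
satisfy the two equalities in (\ref{goal}).

\emph{Finally we bound the negative part.} By (\ref{DY}) and Markov's inequality,
$\mu_0\{\overline D>1/L\}\leq4^{-n}$. As $1-\Pi$ is a contraction on $L^2(\mu_0)$,
\[
\Vert\mathcal{B}w\Vert_2\leq\mu_0\{\overline D>1/L\}^{1/4}\,\Vert w\Vert_4
\leq2^{-n/2}.
\]
Where $\chi_x=0$, we have $W_x+Q_xw=W_x\geq0$. Where $\chi_x=1$, we have
$W_x+Q_xw\geq1/2-V_x$, with $V_x:=2|Y_x|+|Q_xw|$. Here
$\Vert V_x\Vert_n=O(n/L)$ is at most $1/4$, so
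\[
\E_0(W_x+Q_xw)_-^2\leq\E_0(V_x-1/2)_+^2\leq\E_0(2V_x)^n\leq2^{-n}.
\]
Since $2^{-n/2}\leq N^{-3}$, this completes the proof of (\ref{goal}).
\end{proof}

We now describe the example for (b). We may assume $N\geq L^{10}$. This excludes
only finitely many $N$, and these are covered by one dimensional models after
enlarging $C$. Put
\[
b:=\lceil\sqrt N/L^5\rceil,\qquad K:=bL,\qquad s:=\frac1{bL^9}.
\]
Then $b\leq2\sqrt N/L^5$, $sK=L^{-8}$ and $1/N\leq s\leq1/\sqrt N$.

The first model is a family of probability distributions $p_\theta$, and
$\rho_\theta$ is the corresponding diagonal matrix. Take $\mu_\theta$ as above
with $I=\Theta$, and write $|\xi|:=\sum_\eta\xi_\eta$. The data space is the
finite set consisting of the vectors $\xi$ with $|\xi|\leq N^2$ and of $N$ extra
symbols $\ast_1,\dots,\ast_N$. We set
\[
p_\theta(\xi):=(1-2/N)\,\mu_\theta(\xi),\qquad|\xi|\leq N^2,
\]
and put all the remaining mass on $\ast_\theta$. Since
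$\E_\theta|\xi|=sN+1\leq N$, Markov's inequality gives
$2/N\leq p_\theta(\ast_\theta)\leq3/N$. Symbols which reveal $\theta$ are also
used in Matsumoto's example \cite{Matsumoto:14}. There they carry all the
information, whereas here they only repair a small error.

For the second model, take the projections $P_\theta$ of Lemma \ref{proj} on
$\mathcal{H}:=\mathbb{C}^{bN}$, and define the states
\[
\tau:=\frac{\mathbf{1}}{bN},\qquad
\tau_\theta:=\Bigl(1-\frac1N\Bigr)\frac{P_\theta}{N}+\frac1N\,\tau.
\]
We may assume $C_1\log N\leq L$. Apply (\ref{ball}) to $\omega=M/\tr M$, and use
that $(\sqrt u-1)^2$ is convex and vanishes at $u=1$. This gives
\begin{equation}
\sum_{\theta\in\Theta}\bigl(\sqrt{\tr M\tau_\theta}-\sqrt{\tr M\tau}\bigr)^2
\leq K\tr M\tau,\quad\forall M\geq0.\label{hell}
\end{equation}
The state $\sigma_\theta$ on $\mathcal{H}^{\otimes(n+1)}$ is obtained by placing
$\tau_\theta$ at a random position among $n$ copies of $\tau$:
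\[
\sigma_\theta:=\frac1{n+1}\sum_{i=0}^n
\tau^{\otimes i}\otimes\tau_\theta\otimes\tau^{\otimes(n-i)},\qquad
G_\theta:=\mathbf{1}-(\mathbf{1}-P_\theta)^{\otimes(n+1)}.
\]
Clearly $\tr G_\theta\sigma_\theta\geq\tr P_\theta\tau_\theta\geq1-1/N$. The spare
positions will allow a statistician who is unsure of $\theta$ to use several
candidates at once.

Let us first prove (\ref{far}). Let $\Gamma$ be trace preserving and positive. It
sends the point mass at $\xi$ to some density operator. So (\ref{density}) gives,
with $\Vert\cdot\Vert$ the operator norm,
\[
\frac1N\sum_\theta\tr G_\theta\Gamma(\rho_\theta)
\leq\frac3N+\frac1{sN}\,\E_0\Bigl\Vert\sum_\theta\xi_\theta G_\theta\Bigr\Vert.
\]
The projection $G_\theta$ is at most the sum of the $n+1$ copies of $P_\theta$
acting on the different factors. Also,
$\tr\omega P_\theta\leq2/b+2(\sqrt{\tr\omega P_\theta}-b^{-1/2})^2$. Hence, by
(\ref{ball}),
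\[
\Bigl\Vert\sum_\theta\xi_\theta G_\theta\Bigr\Vert
\leq(n+1)\Bigl\Vert\sum_\theta\xi_\theta P_\theta\Bigr\Vert
\leq2(n+1)\Bigl(\frac{|\xi|}b+L\max_\theta\xi_\theta\Bigr).
\]
Now $\E_0|\xi|=sN$, and
$\E_0\max_\theta\xi_\theta\leq1+\sum_\theta\E_0\xi_\theta(\xi_\theta-1)
=1+Ns^2\leq2$. Therefore
\[
\frac1N\sum_\theta\tr G_\theta\Gamma(\rho_\theta)
\leq\frac3N+2(n+1)\Bigl(\frac1b+\frac{2bL^{10}}N\Bigr)
\leq\frac3N+\frac{10L^6}{\sqrt N},
\]
which gives (\ref{far}).

It remains to prove
$\{\rho_\theta\}_{\theta\in\Theta}\geq^c\{\sigma_\theta\}_{\theta\in\Theta}$. Fix
any measurement $\{M_x\}$ on $\mathcal{H}^{\otimes(n+1)}$ with finitely many
outcomes. We shall find a transition probability $U(x|\xi)$, defined for all
$\xi$, such that
\begin{equation}
\E_\theta U(x|\xi)\leq(1+2/N)\tr M_x\sigma_\theta,\quad\forall x,\
\forall\theta\in\Theta.\label{onesided}
\end{equation}
Suppose this is done. Then the numbers
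\[
r_\theta(x):=\tr M_x\sigma_\theta-\sum_{|\xi|\leq N^2}U(x|\xi)\,p_\theta(\xi)
\]
are nonnegative, and their sum over $x$ is $p_\theta(\ast_\theta)$. Use $U$ when
the datum is a vector $\xi$, and draw $x$ from $r_\theta/p_\theta(\ast_\theta)$
when it is $\ast_\theta$. For every $\theta$, the output then has exactly the law
$\tr M_x\sigma_\theta$, and $\geq^c$ follows.

The idea for $U$ is to read first those coordinates of $\xi$ to which the
measurement is sensitive, and to leave the others to Lemma \ref{sim}. Reading
influential coordinates until none is left is a familiar device from regularity
lemmas for Boolean functions.

Let $B=(X_1,\dots,X_m)$ be a list of states on $\mathcal{H}$, of length
$|B|=m\leq n+1$. We denote by $\Sym(B)$ the average of
\[
X_1\otimes\dots\otimes X_m\otimes\tau^{\otimes(n+1-m)}
\]
over all permutations of the $n+1$ factors. For longer lists we put $\Sym(B):=0$.
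Thus $\sigma_\theta=\Sym(\tau_\theta)$. For $|B|\leq n$, define
\[
q_0^B(x):=\tr M_x\Sym(B),\qquad q_\theta^B(x):=\tr M_x\Sym(B,\tau_\theta).
\]
The map $X\mapsto\tr M_x\Sym(B,X)$ is a positive linear functional, whose value at
$\tau$ is $q_0^B(x)$. So (\ref{hell}) and $\tau_\theta\geq\tau/N$ show that these
distributions satisfy (i) and (ii) of Lemma \ref{sim} for every $I\subset\Theta$.
Summing (i) over $x$, we see that
\[
T(B):=\{\theta\in\Theta:H(q_\theta^B,q_0^B)>L^{-2}\}
\]
has at most $KL^4$ elements. Given $\xi$, the output $x$ is produced in three
steps.

\emph{Step 1.} Start with the empty set $A$ and the empty list $J$. In one round,
read $\xi_\eta$ for all $\eta\in T(J)\setminus A$, add these $\eta$ to $A$, and
append $\xi_\eta$ copies of $\tau_\eta$ to $J$ for each of them. Repeat until a
round appends nothing, or until $|J|>n$. There are at most $n+1$ rounds, so
$|A|\leq(n+1)KL^4$.

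\emph{Step 2.} Let $\nu:=\tau-s\sum_{\eta\in A}\tau_\eta$. By (\ref{hell}),
$\sum_{\eta\in A}\tau_\eta\leq2(K+|A|)\tau$, and hence
\begin{equation}
(1-\gamma)\tau\leq\nu\leq\tau,\qquad\gamma:=4nL^{-4}.\label{nu}
\end{equation}
Draw a Poisson variable of mean $\tr\nu$, and append that many copies of the state
$\nu/\tr\nu$ to $J$. Call the resulting list $B$.

\emph{Step 3.} If $|B|>n$, draw $x$ from the distribution
$\tr M_x\tau^{\otimes(n+1)}$. If $|B|\leq n$, take the transition probability
which Lemma \ref{sim} provides for $I=\Theta\setminus A$ and the distributions
$q_0^B$, $q_\theta^B$, and apply it to the unread coordinates of $\xi$.

To justify the last step we have to check (iii). If $|B|\leq n$, then Step 1
ended with a round which appended nothing, so $T(J)\subset A$. Replacing the
states appended in Step 2 by $\tau$ turns $q_\theta^B$ into $q_\theta^J$. Thus
(\ref{nu}) gives
\[
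(1-\gamma)^nq_\theta^J\leq q_\theta^B\leq(1-\gamma)^{-n}q_\theta^J,
\quad\forall\theta\in\Theta\cup\{0\}.
\]
So $H(q_\theta^B,q_\theta^J)=O(n^2/L^4)$, which is at most $L^{-2}/2$. By the
triangle inequality, $H(q_\theta^B,q_0^B)\leq2L^{-2}$ for all
$\theta\in\Theta\setminus A$, as required.

Now fix $\theta\in\Theta$, and let $\xi$ have the law $\mu_\theta$. Below,
$\E_\theta$ also averages over the draw in Step 2. Put $B^\theta:=B$ if
$\theta\in A$, and $B^\theta:=(B,\tau_\theta)$ otherwise. The coordinates of
$\xi$ are independent, and the first two steps depend only on those which were
read. So, conditionally on these steps, the unread coordinates follow the law
$\mu_0$ of Lemma \ref{sim} if $\theta\in A$, and its law $\mu_\theta$ otherwise.
In either case, when $|B|\leq n$, the conditional probability of the output $x$
is at most $(1+1/N)\tr M_x\Sym(B^\theta)$. Since
$\tau^{\otimes(n+1)}\leq N\sigma_\theta$, we obtain
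\begin{equation}
\E_\theta U(x|\xi)\leq\Bigl(1+\frac1N\Bigr)\tr M_x\E_\theta\Sym(B^\theta)
+N\Pr\{|B|>n\}\tr M_x\sigma_\theta.\label{total}
\end{equation}

Both terms are controlled by one identity. Identify a list with the product of
its entries in the symmetric algebra over the real vector space of Hermitian
operators on $\mathcal{H}$. From here on, products and $\exp$ are taken in this
commutative algebra, as formal series, and are not matrix operations. We claim
that, in each degree,
\begin{equation}
\E_\theta B^\theta=e^{-1}\,\tau_\theta\exp\tau.\label{identity}
\end{equation}
Regard Step 1 as reading one coordinate at a time, and for the current $A$, $J$
and $\nu=\tau-s\sum_{\eta\in A}\tau_\eta$, let
\[
\Omega:=\begin{cases}
e^{-\tr\nu}\,J\exp\nu,&\theta\in A,\\
e^{-\tr\nu}\,\tau_\theta\,J\exp\nu,&\theta\notin A.
\end{cases}
\]
At the start, $\Omega$ is the right side of (\ref{identity}). At the end of Step
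1, it is the conditional mean of $B^\theta$, by the definition of Step 2. Reading
$\xi_\eta$ multiplies $e^{-\tr\nu}J\exp\nu$ by
\[
\tau_\eta^{\xi_\eta}\,e^s\exp(-s\tau_\eta).
\]
By the generating function of the Poisson law, the conditional mean of this
factor is $1$ if $\eta\neq\theta$, and is $\tau_\theta$ if $\eta=\theta$. So no
reading changes the mean of $\Omega$. There are at most $N$ readings, and only
finitely many histories contribute to each degree. This proves (\ref{identity}).

Being symmetric and multilinear, $\Sym$ extends to a linear map on the algebra.
Applied to (\ref{identity}), it gives
\[
\E_\theta\Sym(B^\theta)=e^{-1}\sum_{m=0}^n\frac1{m!}\,\sigma_\theta
\leq\sigma_\theta.
\]
Applying instead the functional $X_1\cdots X_m\mapsto\prod_i\tr X_i$ in each
degree, we see that $|B^\theta|-1$ is a Poisson variable of mean $1$. Hence
\[
\Pr\{|B|>n\}\leq\Pr\{|B^\theta|-1\geq n\}\leq\frac1{n!}\leq\frac1{N^2}.
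\]
Substituting these two bounds into (\ref{total}) yields (\ref{onesided}). Thus
$\{\rho_\theta\}_{\theta\in\Theta}\geq^c\{\sigma_\theta\}_{\theta\in\Theta}$, and
Theorem \ref{main} is proved.

\end{document}
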